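# AnchorSGD: Minimax-Optimal Certified Unlearning under Influence Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

LMCleaner (Xu et al., 2026) unlearns a mini-batch by following its influence for $K$ training steps, subtracting the resulting vector from the current model, and hiding the remainder with noise. We ask how accurate a model can be if it must support this kind of deletion, when the training algorithm, the correction and the noise may all be designed freely. For $T$ mini-batches in dimension $p$, under LMCleaner's smoothness and curvature assumptions, the minimax squared error is

$$\tilde\Theta\Big(\frac1T+\min\Big\{\frac1{K^2},\frac{p}{T^3}\Big\}\Big).$$

A logarithmic window therefore costs essentially no accuracy up to dimension $T^2$. Well beyond that dimension, full accuracy needs a window of about $\sqrt T$. If the noise law must be public, as in LMCleaner, then $p/T^3$ becomes $p/(T^2K)$. The reason is that the best worst-case residual of an accurate learner is $\tilde\Theta(1/(T\sqrt K))$, in every direction. The upper bounds come from AnchorSGD, which linearizes training around a pilot model. The main lower bound comes from a higher-order fingerprinting argument and covers arbitrary randomized schemes.

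## 1. Introduction

Certified unlearning asks that a model, after a deletion, be statistically indistinguishable from one that never saw the deleted data. A convenient way to provide it is to attach to each mini-batch a correction vector that is fixed soon after the batch is used. Deletion is then a single subtraction, however long training has continued.

LMCleaner (Xu et al., 2026) takes this approach for SGD. It bounds the error from truncating after $K$ steps by $2\gamma^K$ times the size of the deleted update, where $\gamma$ is the contraction factor of training. However, the step size controls both $\gamma$ and the accuracy of the model. At the statistically near-optimal step size $\eta\asymp(\log T)/T$, we have $\gamma^K\approx1$ for all $K\ll T/\log T$, and the bound is no better than that of making no correction. This leads to our question: **over all training algorithms, what is the statistical price of a truncation window?**

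There are three obstacles. 1) Later batches change the curvature at the solution, and hence the influence of earlier batches whose corrections are already fixed. 2) A correction may use the entire past, so a lower bound cannot treat the learner as a collection of independent shards. 3) Noise may be data-dependent or injected during training, so a lower bound cannot rest on sensitivity alone.

Our contributions are as follows:

- We determine the minimax error of certified $K$-window unlearning up to logarithmic factors, in every dimension (Theorem 5.1).
- We show that the optimal worst-case residual decays as $K^{-1/2}$, and that no fixed subspace contains it (Theorem 5.2). This also determines the minimax error under public noise (Theorem 5.3).
- We design AnchorSGD. With a short window, it extends the range of near-optimal accuracy from $p\lesssim T$ to $p\lesssim TK$ under public noise, and to $p\lesssim T^2$ in general.

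## 2. Related Work

Approximate unlearning corrects a trained model and masks the error. A Newton step (Guo et al., 2020; Sekhari et al., 2021) leaves a residual of order $T^{-2}$, but uses the Hessian of the whole dataset. Trajectory methods (Hara et al., 2019; Qiao et al., 2025) propagate each influence to the end of training. LMCleaner truncates this propagation and is the closest work to ours. It proves upper bounds for one learner. Heinzler et al. (2026) calibrate noise to the retained data.

Exact unlearning changes the learner, for instance by sharding (Bourtoule et al., 2021) or by issuing per-example tickets (Ghazi et al., 2023). Averaging shards of size $K$ has error of order $1/T+1/K^2$ (Zhang et al., 2013). This known rate is one branch of our upper bound.

Regehr et al. (2026) find the minimax risk of unrestricted unlearning up to a condition-number factor. For one deletion it is of order $1/T$, and they leave resource-constrained rates open. Van Waerebeke et al. (2025) bound the running time of first-order unlearners started at the optimum. To our knowledge, no earlier lower bound addresses truncation windows.

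Several of our tools are borrowed. Averaged SGD on a quadratic model around a pilot is the two-step procedure of Bach and Moulines (2013). Our stability test adapts propose-test-release (Dwork and Lei, 2009) in the stable-subset form of Kohli and Laskowski (2023); see also Linder et al. (2025). Fingerprinting lower bounds for privacy are due to Bun et al. (2014), and the Beta-prior version to Steinke and Ullman (2017). Ordinary fingerprinting fails here, because a correction can erase a first-order fingerprint exactly. We use products of scores, as in Bhattacharyya's variance bounds, and stop each product when it first leaves a window.

## 3. Preliminaries and Problem Definition

### 3.1. Preliminaries

We treat mini-batches as atomic and identify each with its loss. Fix $\kappa>1$ and $\rho>0$. Let $\mathcal L$ be the class of twice differentiable $L:\mathbb R^p\to\mathbb R$ with

$$I\preceq\nabla^2L\preceq\kappa I,\qquad \|\nabla^2L(\theta)-\nabla^2L(\theta')\|\le\rho\|\theta-\theta'\|,\qquad\|\nabla L(0)\|\le1 .$$

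These are Assumptions C.2–C.3 of Xu et al. (2026), rescaled, together with a gradient bound. Norms are Euclidean for vectors and operator norms for matrices.

A stream is $D=(L_1,\dots,L_T)\in\mathcal L^T$. The streams $D^{-i}$ and $D^{-S}$ have position $i$, or the positions in $S$, replaced by a blank. For a distribution $P$ on $\mathcal L$, let $F=\mathbb E_PL$ and $\theta_P=\arg\min F$. Squared distance to $\theta_P$ equals excess risk up to constants.

### 3.2. Certified Unlearning

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in W]\le e^\varepsilon\Pr[Y\in W]+\delta$ for all measurable $W$, and likewise with $X$ and $Y$ exchanged.

**Definition 3.1** ($K$-window scheme). A scheme consists of a learner $\mathcal A$, which maps a stream and a random seed to $\mathbb R^p$, and corrections $\mu_1,\dots,\mu_T$. Each $\mu_i$ is a function of the seed and of the batches $L_t$ with $t\le i+K$. The scheme is *certified* if, for all $D\in\mathcal L^T$ and all $i$,

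$$\mathcal A(D)-\mu_i(D)\approx_{\varepsilon,\delta}\mathcal A(D^{-i}).\tag{1}$$

It has *public noise* if $\mathcal A=A+\xi$, where $A$ and the $\mu_i$ are deterministic and the law of $\xi$ is fixed in advance. The *residuals* of a deterministic pair $(A,\mu)$ are

$$R_i(D)=A(D)-\mu_i(D)-A(D^{-i}).$$

LMCleaner's batch removal is a public-noise scheme in which $A$ is SGD and $\xi$ is an anisotropic Gaussian. The definition also permits any other optimizer, higher-order corrections, and unlimited computation.

### 3.3. Problem Definition

Let $\mathrm{Err}_0(\mathcal A)=\sup_P\mathbb E\|\mathcal A(D)-\theta_P\|^2$, where $D\sim P^T$. The *error* of a scheme is the largest such value among its trained model $\mathcal A(D)$, its unlearned models $\mathcal A(D)-\mu_i(D)$, and its retrained models $\mathcal A(D^{-i})$. Let $\mathcal E(T,K,p)$ be the infimum of the error over certified schemes. Define $\mathcal E_{\rm pub}$ in the same way for public noise.

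Throughout, $\varepsilon\in(0,1]$ is fixed and $\delta=T^{-a}$ for a fixed $a\ge3$. Constants $c,C>0$ depend only on $(\kappa,\rho,\varepsilon,a)$, and $T$ exceeds such a constant.

## 4. Design of AnchorSGD

AnchorSGD combines anchored training (Section 4.1), truncated corrections (Section 4.2), and one of two release mechanisms (Section 4.3). It processes a blank as the loss $\frac12\|\theta\|^2$.

### 4.1. Anchored Training

**Key Insight.** Large steps make influence settle quickly, but they bias SGD on non-quadratic losses. Linearizing the gradients around an accurate pilot makes this bias negligible. The output then depends only weakly on the pilot, so the pilot's batches need no correction at all.

For an anchor $u$ and a radius $r\in(0,\infty]$, define

$$\mathrm{lin}_L(y;u)=\nabla L(u)+\nabla^2L(u)(y-u),$$

$$g_L(y;u)=\nabla L(y)-\chi\big(\|y-u\|/r\big)\big(\nabla L(y)-\mathrm{lin}_L(y;u)\big),$$

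where $\chi(t)=\min\{1,(2-t)_+\}$. Thus $g_L$ is the linearized gradient within distance $r$ of the anchor and the true gradient beyond distance $2r$. For $r=\infty$ it is linearized everywhere.

**Algorithm 1** AnchorSGD

**Require:** group size $b$ and radius $r$. Set $n=\lfloor T/2\rfloor$, $n'=\lfloor(T-n)/b\rfloor$ and $J=\lceil2\kappa\log T\rceil$.

1. **Phase 1: Pilot.** From $u_0=0$, run $u_t=u_{t-1}-\eta_t\nabla L_t(u_{t-1})$ for $t\le n$, with $\eta_t=2/(t+2\kappa)$. Set $u=u_n$.
2. **Phase 2: Anchored steps.** Split the next $n'b$ batches into consecutive groups of size $b$, with average losses $\bar L_1,\dots,\bar L_{n'}$. From $y_0=u$, run $y_t=y_{t-1}-g_{\bar L_t}(y_{t-1};u)/\kappa$.
3. **Phase 3: Averaging.** Return $A(D)=\frac1{n'-J}\sum_{t=J+1}^{n'}y_t$.

### 4.2. Truncated Corrections

For pilot batches and unused batches, set $\mu_i=0$. For a batch $i$ in group $s$, replay $J$ steps from the logged iterate $y_{s-1}$ with that batch blanked. Call the resulting iterates $y_t^{-i}$, and set

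$$\mu_i=\frac1{n'-J}\sum_{\substack{s\le t<s+J\\ J<t\le n'}}\big(y_t-y_t^{-i}\big).\tag{2}$$

This is a $K$-window correction whenever $Jb\le K$. It costs $O(K)$ gradients and Hessian-vector products.

### 4.3. Certified Release

Let $\sigma(\Delta)=(2\Delta/\varepsilon)\sqrt{2\log(3/\delta)}$.

**Public release.** Take $b=\lfloor K/J\rfloor$ and $r=C_0\sqrt{(\log T)/b}$, with $C_0$ from Lemma A.4. Add $\mathcal N(0,\sigma(\Delta)^2I)$, where $\Delta$ is the residual bound in Theorem 5.2(a).

**Tested release.** On typical streams the residual is much smaller than in the worst case, and a private test can detect this. Take $b=1$ and $r=\infty$, and set

$$M=\lceil8+(8/\varepsilon)\log(1/\delta)\rceil,\qquad\zeta=C_1T^{-3/2}\log^2T,$$

with $C_1$ from Lemma A.4. Call $S\subseteq[n]$ *admissible* for a stream $D$ if $|S|\le M$ and $S$ contains every blank position of $D$ in $[n]$. Define

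$$\mathrm{diam}_D(S)=\mathrm{diam}\{A(D^{-U}):S\subseteq U\subseteq[n],\ |U|\le M\},$$

$$\Gamma(D)=\min_{S\text{ admissible}}\big\{|S|+\mathrm{diam}_D(S)/\zeta\big\}.$$

The test passes if $\Gamma(D)+\mathrm{Laplace}(2/\varepsilon)\le M/4$.

- If it passes, take the lexicographically first minimizer $S$ and release $A(D^{-S})+\mathcal N(0,\sigma((M+1)\zeta)^2I)$.
- Otherwise release $A(D)+\mathcal N(0,\sigma(C/T)^2I)$.

The corrections are given by (2) in both cases.

## 5. Theoretical Analysis

The upper bounds are proved in Appendix A, and the lower bounds in Appendices B and C.

### 5.1. Minimax Error

**Theorem 5.1** (Price of a window). *For all $p\ge1$ and $J\le K\le T$,*

$$c\Big(\frac1T+\frac1{\log^7T}\min\Big\{\frac1{K^2},\frac p{T^3}\Big\}\Big)\le\mathcal E(T,K,p)\le C\Big(\frac1T+\min\Big\{\frac1{K^2},\frac{p\log^7T}{T^3}\Big\}\Big).$$

Up to logarithms, truncation preserves the optimal error $1/T$ exactly when $p\lesssim T^2$ or $K\gtrsim\sqrt T$. For $p\ge T^3/K^2$, no use of randomness improves on noiseless sharding by more than logarithmic factors. This includes noise aligned with a subspace learned from the data.

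### 5.2. Residuals and Public Noise

**Theorem 5.2** (Square-root law for the residual).

*(a) For $C\log^2T\le K\le\sqrt T$, AnchorSGD with the public-release parameters has $\mathrm{Err}_0(A)\le C/T$ and*

$$\sup_{D,i}\|R_i(D)\|\le\frac{C\log T}{T\sqrt K}.$$

*(b) Let $2\log T\le K\le T$. Every deterministic $K$-window pair with $\mathrm{Err}_0(A)\le c/(K\log T)^2$ satisfies, for every unit vector $w$,*

$$\sup_{D,i}|\langle w,R_i(D)\rangle|\ge\frac c{T\sqrt K\log T}.$$

Part (b) applies to every learner with error $O(1/T)$ when $K\ll\sqrt T/\log T$. Since $w$ is arbitrary, the lower bound persists on the complement of any proper public subspace.

It also shows what exponential decay costs. Suppose one learner admits residuals at most $C\gamma^K$ for every $K$, and suppose $K=\lceil2\log T/(1-\gamma)\rceil$ is at most $T$. At this $K$ the residual is at most $C/T^2$, so part (b) forces $\mathrm{Err}_0(A)\ge c(1-\gamma)^2/\log^4T$.

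**Theorem 5.3** (Price of public noise). *For all $p\ge1$ and $C\log^2T\le K\le T$,*

$$c\Big(\frac1T+\frac1{\log^2T}\min\Big\{\frac1{K^2},\frac p{T^2K}\Big\}\Big)\le\mathcal E_{\rm pub}(T,K,p)\le C\Big(\frac1T+\min\Big\{\frac1{K^2},\frac{p\log^3T}{T^2K}\Big\}\Big).$$

The upper bound uses isotropic Gaussian noise or none, while the lower bound allows any public law.

## 6. Comparison with Existing Methods

*Table 1.* Guarantees for $K\le\sqrt T$, with logarithms suppressed. The added error is the error beyond $1/T$ when Gaussian noise is calibrated to the residual bound.

| Method | Fits a window | Residual bound | Added error | Error is $1/T$ when |
|---|---|---|---|---|
| SGD, no correction | yes | $1/T$ | $p/T^2$ | $p\lesssim T$ |
| LMCleaner, $\eta\asymp(\log T)/T$ | yes | $1/T$ | $p/T^2$ | $p\lesssim T$ |
| Shard averaging | yes | $0$ | $1/K^2$ | $K\gtrsim\sqrt T$ |
| **AnchorSGD, public** | yes | $1/(T\sqrt K)$ | $p/(T^2K)$ | $p\lesssim TK$ |
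| **AnchorSGD, tested** | yes | $T^{-3/2}$, typically | $p/T^3$ | $p\lesssim T^2$ |
| Newton step | no | $T^{-2}$ | $p/T^4$ | $p\lesssim T^3$ |

By Theorem 5.1, no scheme with a short window can close the gap between the last two rows.

## 7. Conclusion

A truncation window has a statistical price, and we have determined it up to logarithms. Sharding is optimal in very high dimension, and anchored training is optimal otherwise. Requiring the noise law to be public multiplies the dimension-dependent term by $T/K$.

## A. Upper Bounds

### A.1. Notation and tools

Assume $Jb\le\sqrt T$, so that $b(n'-J)\ge T/4$. Put $\gamma=1-1/(2\kappa)$, so that $\gamma^J\le1/T$. We use two standard facts.

**Bounded differences.** Let $f$ be a vector-valued function of independent inputs. Suppose changing input $j$ moves $f$ by at most $s_j$, and let $s^2=\sum_js_j^2$. Then

$$\mathbb E\|f-\mathbb Ef\|^2\le s^2,\qquad\Pr[\|f-\mathbb Ef\|\ge t]\le2e^{-t^2/(2s^2)}.\tag{3}$$

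The tail bound is Theorem 3.5 of Pinelis (1994), applied to the Doob martingale.

**Gaussian mechanism.** Two Gaussians with covariance $\sigma(\Delta)^2I$ and means within $\Delta$ are $(\varepsilon/2,\delta/2)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1).

### A.2. Stability and accuracy

**Lemma A.1** (Pilot). *Run Phase 1 on any number $n\ge1$ of batches. Then $\|u\|\le1$, and changing one batch moves $u$ by at most $C/n$. On i.i.d. batches, $\mathbb E\|u-\theta_P\|^2\le C/n$ and $\|\mathbb Eu-\theta_P\|\le C/n$.*

*Proof.* Step $t$ is $(1-\eta_t)$-Lipschitz and moves the origin by at most $\eta_t$. It therefore preserves the unit ball, on which gradients have norm at most $\kappa+1$. Since $1-\eta_t\le\eta_t/\eta_{t-1}$, a change at step $s$ has final effect at most $2(\kappa+1)\eta_s\prod_{t>s}(1-\eta_t)\le2(\kappa+1)\eta_n$.

We have $(1-\eta_t)\eta_{t-1}\le\eta_t(1-\eta_t/2)$. By induction, any sequence with $x_0\le1$ and $x_t\le(1-\eta_t)x_{t-1}+C\eta_t^2$ satisfies $x_t\le C'\eta_t$. The mean squared error obeys this recursion, because $\|\theta_P\|\le1$ and the gradient noise is centered and bounded. Expanding $\nabla F$ at $\theta_P$ gives

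$$\|\mathbb Eu_t-\theta_P\|\le(1-\eta_t)\|\mathbb Eu_{t-1}-\theta_P\|+\tfrac\rho2\eta_t\,\mathbb E\|u_{t-1}-\theta_P\|^2,$$

so the bias obeys it too. ∎

For anchors $u,u'$ at distance $\Delta$, we will use the identity

$$\mathrm{lin}_L(y;u)-\mathrm{lin}_L(y;u')=f_L+B_L(y-u'),\qquad\|f_L\|\le\tfrac\rho2\Delta^2,\quad\|B_L\|\le\rho\Delta,\tag{4}$$

where $f_L=\nabla L(u)-\nabla L(u')-\nabla^2L(u)(u-u')$ and $B_L=\nabla^2L(u)-\nabla^2L(u')$.

**Lemma A.2** (Worst-case residuals). *Suppose $r=\infty$ or $r\le1/(12\rho)$.*

*(a) Always $\|y_t-u\|\le4\kappa$. Changing one batch in group $s$ moves $y_t$ by at most $C\gamma^{t-s}/b$ for $t\ge s$.*

*(b) For $i>n$, changing batch $i$ moves $A$ by at most $C/T$. Moreover $\|\mu_i\|\le C/T$ and $\|R_i\|\le C/T^2$.*

*(c) If $r$ is finite and $i\le n$, then $\|R_i\|\le C(r+1/T)/T$.*

*Proof.* Let $r$ be finite and put $E=\nabla L(y)-\mathrm{lin}_L(y;u)$. On $\|y-u\|\le2r$, we have $\|E\|\le2\rho r^2$. There $E$ is $2\rho r$-Lipschitz in $y$ and, by (4), $4\rho r$-Lipschitz in $u$. The cutoff is $1/r$-Lipschitz and vanishes for $\|y-u\|\ge2r$. Hence $\chi E$ is globally $6\rho r$-Lipschitz in each argument. Each anchored step is therefore $\gamma$-Lipschitz in $y$ and $(6\rho r/\kappa)$-Lipschitz in $u$. For $r=\infty$ the step is $(1-1/\kappa)$-Lipschitz in $y$.

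(a) A step moves the point $u$ by at most $2$, so $\|y_t-u\|\le2/(1-\gamma)=4\kappa$. In this region $\|g_L\|\le C$. Since $g_L$ is linear in $L$, one batch changes step $s$ by at most $C/b$, and later steps contract the change.

(b) Sum the bounds in (a) and divide by $n'-J$. The residual contains only the terms with $t\ge s+J$.

(c) Moving the anchor by $\Delta$ moves $y_t$ by at most $(\gamma^t+12\rho r)\Delta$. Only iterates with $t>J$ are averaged, and $\Delta\le C/T$ by Lemma A.1. ∎

For $r=\infty$, let $\Phi(u)$ be the output of Phases 2 and 3 with anchor $u$.

**Lemma A.3** (Mixed differences). *Let $u,u'$ lie in the unit ball at distance $\Delta$. Then $\|\Phi(u)-\Phi(u')\|\le C\Delta$. Changing one batch $i>n$ moves $\Phi(u)-\Phi(u')$ by at most $C\Delta/T$.*

*Proof.* Let $v_t=y_t-y_t'$ be the difference between the two runs. By (4),

$$v_t=\Big(I-\frac{\nabla^2\bar L_t(u)}\kappa\Big)v_{t-1}-\frac{f_{\bar L_t}+B_{\bar L_t}(y'_{t-1}-u')}\kappa .\tag{5}$$

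The last term has norm at most $C\Delta$, so $\|v_t\|\le C\Delta$.

Now change one batch in group $s$. This changes $v_s$ by at most $C\Delta/b$. For $t>s$ it changes the last term of (5) by at most $C\Delta\gamma^{t-s}/b$, by Lemma A.2(a). Thus $v_t$ changes by at most $C\Delta(t-s+1)\gamma^{t-s}/b$. Sum over $t$ and divide by $n'-J$. ∎

**Lemma A.4** (Typical streams). *Let $r=\infty$ and $D\sim P^T$. Then $\mathbb E\|A(D)-\theta_P\|^2\le C/T$. For suitable constants $C_0,C_1$, with probability at least $1-1/T$,*

$$\max_t\|y_t-u\|\le C_0\sqrt{(\log T)/b}\qquad\text{and}\qquad\mathrm{diam}_D(\emptyset)\le\zeta .$$

*Proof.* Condition on the pilot batches, and write $\mathbb E'$ for the conditional expectation. Each step is affine in $y$ and uses fresh batches, so

$$\mathbb E'y_t-u=\big(I-\nabla^2F(u)/\kappa\big)(\mathbb E'y_{t-1}-u)-\nabla F(u)/\kappa .$$

It follows that

$$\|\mathbb E'y_t-u\|\le\|\nabla F(u)\|\le\kappa\|u-\theta_P\|.\tag{6}$$

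The conditional variance of $A$ is at most $C/T$, by Lemma A.2(b) and (3). Together with (6) and Lemma A.1, this proves the error bound.

By Lemma A.1 and (3), $\|u-\theta_P\|\le C\sqrt{(\log T)/T}$ except with probability $1/(3T)$. Assume this holds. By Lemma A.2(a), each $y_t$ satisfies (3) with $s^2\le C/b$. A union bound and (6) give the bound on $\max_t\|y_t-u\|$, except with probability $1/(3T)$.

For the diameter, let $u'$ now denote the actual pilot, and let $u$ be the pilot with a set $U$ blanked, where $|U|\le M$. Then $\Delta\le CM/T$. Take conditional expectations in (5) and apply (6) at $u'$. This gives

$$\|\mathbb E'[\Phi(u)-\Phi(u')]\|\le C\Delta\big(\gamma^J+\Delta+\|u'-\theta_P\|\big)\le C\Delta\sqrt{(\log T)/T}.$$

By Lemma A.3, $\Phi(u)-\Phi(u')$ satisfies (3) with $s^2\le C\Delta^2/T$. There are at most $T^M$ sets $U$. Except with probability $1/(3T)$, all of these differences are therefore at most $C(M/T)\sqrt{M(\log T)/T}$. This is at most $\zeta/2$ for $C_1$ large. ∎

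### A.3. Proof of the upper bounds

**Sharding.** Run Phase 1 separately on $\lfloor T/K\rfloor$ consecutive shards of size $K$, and average the outputs. The exact correction for batch $i$ depends only on its own shard, so (1) holds with equality and no noise. By Lemma A.1, the squared bias is at most $C/K^2$, the variance is at most $C/T$, and corrections have norm at most $C/T$. The error is at most $C(1/T+1/K^2)$. In particular, this settles the case $K>\sqrt T$.

**Public release (Theorems 5.2(a) and 5.3).** Here $r\le C(\log T)/\sqrt K$, which is at most $1/(12\rho)$ once $K\ge C\log^2T$. Lemma A.2(b,c) gives the residual bound.

On the event of Lemma A.4, the fully linearized run stays within distance $r$ of the anchor, so it coincides with the actual run. Off that event, the actual output is still bounded by $C$. Hence $\mathrm{Err}_0(A)\le C/T$. Before noise, the unlearned and retrained models lie within $C/T$ of $A(D)$. The Gaussian noise certifies (1) and adds at most $Cp\log^3T/(T^2K)$ to the error.

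**Tested release (Theorem 5.1).** Fix $D\in\mathcal L^T$ and $i$.

*Step 1: $|\Gamma(D)-\Gamma(D^{-i})|\le1$.* Both scores are at most $M$, because a set of size $M$ has diameter zero.

Let $i\le n$. Every set admissible for $D^{-i}$ is admissible for $D$ with the same diameter, so $\Gamma(D)\le\Gamma(D^{-i})$. Conversely, let $S$ attain $\Gamma(D)$. If $|S|=M$, then $\Gamma(D)=M\ge\Gamma(D^{-i})$. Otherwise $S\cup\{i\}$ is admissible for $D^{-i}$ and has no larger diameter.

Let $i>n$. By Lemmas A.1 and A.3, every diameter changes by at most $CM/T^2\le\zeta$.

The outcome of the test is therefore $(\varepsilon/2,0)$-indistinguishable between $D$ and $D^{-i}$.

*Step 2: The failing branch.* The two sides of (1) have means that differ by $R_i$. Lemmas A.1–A.3 give $\|R_i\|\le C/T$, so the Gaussian mechanism applies.

*Step 3: The passing branch.* If either score exceeds $M/2$, then both exceed $M/2-1$, and on both sides the test passes with probability at most $\delta/2$.

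Otherwise, let $S$ and $S'$ be the two minimizers and put $U=S\cup S'$. Then $|U|\le M$, and both diameters are at most $M\zeta/2$. The two means therefore differ by at most

$$M\zeta+\big\|A(D^{-U})-\mu_i(D)-A(D^{-(U\cup\{i\})})\big\|.$$

For $i\le n$ the last term is zero, since $i\in S'$ and $\mu_i=0$. For $i>n$ it is at most $\|R_i(D)\|+CM/T^2\le\zeta$, by Lemmas A.2(b) and A.3. So the Gaussian mechanism applies again.

Summing over the two branches gives (1), with privacy parameters $\varepsilon/2+\varepsilon/2$ and $\delta/2+\delta/2$.

*Step 4: Error.* Before noise, every trained, unlearned or retrained model lies within $CM/T$ of $A(D)$. On the event of Lemma A.4, $\Gamma(D)\le1$ and $\Gamma(D^{-i})\le2$. Each test therefore fails with probability at most $1/T+\delta/2\le2/T$. The error is at most

$$\frac CT+p\,\sigma((M+1)\zeta)^2+\frac{2p}T\,\sigma(C/T)^2\le\frac CT+\frac{Cp\log^7T}{T^3}.\qquad∎$$

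## B. Lower Bounds for Residuals and Public Noise

Auxiliary notation is local to each appendix. Put $\bar\kappa=(1+\kappa)/2$.

The term $c/T$ in Theorems 5.1 and 5.3 is the usual two-point bound. Take the losses $\frac12\|\theta\|^2-z\theta_1$, where $z\in\{\pm1\}$ has mean $\pm1/(4\sqrt T)$. The two laws of the stream are within total variation $1/2$, and their minimizers are $1/(2\sqrt T)$ apart.

### B.1. Proof of Theorem 5.2(b)

Let $\alpha^2=\mathrm{Err}_0(A)$ and $R=\sup_{D,i}|\langle w,R_i(D)\rangle|$. Let $m$ be the least even integer with $m\ge\log_2T$, so that $4\le m\le K$. Set $s=1/(2\sqrt{mK})$ and $q_j=(j-m/2)s$ for $0\le j\le m$. Define

$$\Lambda G=2^{-m}\sum_{j=0}^m\binom mj(-1)^{j-m/2}G(q_j).$$

This functional annihilates polynomials of degree less than $m$, and its absolute weights sum to one.

**Step 1: An oscillating target.** Put $\omega=2\pi\bar\kappa/s$ and $\beta=\min\{1,\rho,\kappa-1\}/\omega^2$. For $z\in\{\pm1\}$, let

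$$L_z(\theta)=\frac{\bar\kappa}2\|\theta\|^2-\frac z2\langle w,\theta\rangle-\frac\beta\omega\sin(\omega\langle w,\theta\rangle).$$

These losses lie in $\mathcal L$, because $\beta\le1/2$, $\beta\omega\le(\kappa-1)/2$ and $\beta\omega^2\le\rho$.

When $\mathbb Ez=q$, write the minimizer as $x^*(q)w$. For $q=q_j$, the derivative of $x\mapsto F(xw)$ at $q_j/(2\bar\kappa)$ equals $-\beta(-1)^{j-m/2}$. Hence $(-1)^{j-m/2}\big(x^*(q_j)-q_j/(2\bar\kappa)\big)\ge\beta/\kappa$, and so $\Lambda x^*\ge\beta/\kappa$.

**Step 2: Walsh expansion.** On these streams, write $\langle w,A\rangle=\sum_{S\subseteq[T]}\hat f_S\prod_{t\in S}z_t$. Its expectation is $G(q)=\sum_S\hat f_Sq^{|S|}$, and $|G(q)-x^*(q)|\le\alpha$. Parseval's identity at $q=0$ gives $\sum_{S\ne\emptyset}\hat f_S^2\le\alpha^2$.

Split $G=G_{\rm near}+G_{\rm far}$, where $G_{\rm far}$ collects the sets with $\max S>\min S+K$.

**Step 3: The residual controls the far part.** Let $S$ be a far set with $\min S=i$. The correction $\mu_i$ does not depend on $z_{\max S}$, and $A(D^{-i})$ does not depend on $z_i$. So $\hat f_S$ is also the coefficient of $\langle w,R_i\rangle$ at $S$.

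Let $\mathbb E_1$ give mean $q$ to all signs after position $i$, and let $\mathbb E_2$ give mean $q$ only to the next $K$ signs. All other signs are unbiased. Then

$$\sum_{S\text{ far},\ \min S=i}\hat f_Sq^{|S|}=q\,\big(\mathbb E_1[z_i\langle w,R_i\rangle]-\mathbb E_2[z_i\langle w,R_i\rangle]\big).$$

Thus $|G_{\rm far}(q)|\le2TR|q|$. The binomial average of $|q_j|$ is at most $s\sqrt m/2$, so $|\Lambda G_{\rm far}|\le TRs\sqrt m$.

**Step 4: The near part cannot oscillate.** There are at most $T\binom K{l-1}$ near sets of size $l$. For $l\ge m$ this is at most $T(4K/m)^{l-1}$. On the grid, $|q|\le1/4$ and $|q|\sqrt{4K/m}\le1/2$. By Cauchy–Schwarz,

$$|\Lambda G_{\rm near}|\le\frac{\alpha\sqrt T}4\sum_{l\ge m}2^{-(l-1)}\le\alpha .$$

**Step 5: Conclusion.** Combining the steps gives $\beta/\kappa\le2\alpha+TRs\sqrt m$. Since $\beta\asymp s^2\asymp1/(K\log T)$, the hypothesis gives $\alpha\le\beta/(4\kappa)$. Therefore $R\ge cs/(T\sqrt m)\ge c/(T\sqrt K\log T)$. ∎

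### B.2. Proof of the lower bound in Theorem 5.3

We may assume that the error is finite. Absorb $\mathbb E\xi$ into $A$, which leaves the residuals unchanged. The error is then at least $\mathrm{Err}_0(A)+\mathbb E\|\xi\|^2$. If $\mathrm{Err}_0(A)>c/(K\log T)^2$, we are done.

Otherwise, apply Theorem 5.2(b) to each coordinate direction $j$. With (1), it gives $\xi_j+R\approx_{\varepsilon,\delta}\xi_j$ for some $R$ with $|R|\ge c/(T\sqrt K\log T)$. The total variation distance between these two variables is at most $\tanh(\varepsilon/2)+\delta\le3/4$. Thresholding midway between their means and applying Chebyshev's inequality shows that it is at least $1-8\,\mathrm{Var}(\xi_j)/R^2$. Hence $\mathrm{Var}(\xi_j)\ge R^2/32$. Sum over the $p$ coordinates. ∎

## C. Lower Bound for Arbitrary Schemes

We construct a problem whose minimizer contains a product of about $\log T$ unknown vectors. Batches within one window carry too little information about this product. An accurate learner must therefore correlate with products involving distant batches, and no correction can cancel that correlation.

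### C.1. Notation and setup

For $p<T$ the claim follows from the bound $c/T$, so assume $p\ge T$. Set

$$k=\lceil\log_2T\rceil,\qquad d=\Big\lfloor\frac p{6k\log(5k)}\Big\rfloor,\qquad d'=\lceil4kd\log(5k)\rceil,$$

$$\lambda=4K+2,\qquad h^2=\frac1{\lambda+1}.$$

Then $d\ge2k$ and $kd+d'\le p$.

Draw $q=(q^1,\dots,q^k)\in[-1,1]^{k\times d}$ with independent entries of density proportional to $(1-t^2)^{\lambda/2-1}$. Each entry has second moment $h^2$ and fourth moment $3/((\lambda+1)(\lambda+3))\le3h^4$. Given $q$, draw $z_1,\dots,z_T\in\{\pm1\}^{k\times d}$ with independent entries and mean $q$. The $k$ blocks $(q^l,z_1^l,\dots,z_T^l)$ are independent. Define

$$m^l=\frac{q^l}{h\sqrt d},\qquad g_i^l=\frac{z_i^l-q^l}{\lambda h\sqrt d},\qquad X=m^1\otimes\cdots\otimes m^k\in\mathbb R^{d^k}.$$

Then $\mathbb E\|m^l\|^2=1$ and $\mathbb E\|g_i^l\|^2=1/\lambda$. Beta conjugacy gives $\mathbb E[q\mid z]=\sum_iz_i/(T+\lambda)$, which rearranges to

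$$\mathbb E[m^l\mid z]=\sum_{i=1}^T\mathbb E[g_i^l\mid z].\tag{7}$$

### C.2. A stopped fingerprinting expansion

Write $z_{-i}$ for all samples other than $z_i$.

**Lemma C.1.** *There are random tensors $\Psi_0,\dots,\Psi_T$, functions of $(q,z)$, with the following properties.*

*(a) $\mathbb E[X\mid z]=\sum_{i=0}^T\mathbb E[\Psi_i\mid z]$.*

*(b) $\mathbb E[\Psi_0\mid q]=0$. For $i\ge1$, both $\mathbb E[\Psi_i\mid q,z_{\le i+K}]$ and $\mathbb E[\Psi_i\mid q,z_{-i}]$ vanish.*

*(c) $\mathbb E\|\Psi_0\|^2\le1$ and $\sum_{i\ge1}\mathbb E\|\Psi_i\|^2\le2T^2/\lambda^2$.*

*(d) For $i\ge1$, the matrix $\Sigma_i=\mathbb E[\Psi_i\Psi_i^\top\mid q,z_{-i}]$ satisfies $\mathbb E\|\Sigma_i\|\le(2/d)\,\mathbb E\|\Psi_i\|^2$.*

*Proof.* For a tuple $I=(i_1,\dots,i_l)\in[T]^l$ with $l\le k$, let

$$X_I=g_{i_1}^1\otimes\cdots\otimes g_{i_l}^l\otimes m^{l+1}\otimes\cdots\otimes m^k .$$

Call $I$ *near* if $\max I-\min I\le K$. Call it an *exit* if it is not near but all its nonempty proper prefixes are. Let $\Psi_0$ be the sum of $X_I$ over near tuples of length $k$. For $i\ge1$, let $\Psi_i$ be the sum over exits with $\min I=i$.

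(a) The blocks remain independent given $z$. So (7) gives $\mathbb E[X_I\mid z]=\sum_j\mathbb E[X_{(I,j)}\mid z]$ whenever $l<k$. Apply this repeatedly, starting from the empty tuple and stopping at an exit or at length $k$.

(b) Given $q$, the factors of $X_I$ are independent and each $g$ factor is centered. An exit with minimum $i$ has one factor indexed by $i$ and another indexed beyond $i+K$.

(c) For distinct tuples, $\mathbb E\langle X_I,X_{I'}\rangle$ is a product over blocks. One of its factors is $\mathbb E\langle g_j^l,g_{j'}^l\rangle$ with $j\ne j'$, or $\mathbb E\langle g_j^l,m^l\rangle$. Both vanish, so the $X_I$ are orthogonal. Also $\mathbb E\|X_I\|^2=\lambda^{-l}$ for $I$ of length $l$.

There are at most $T(2K+1)^{l-1}=T(\lambda/2)^{l-1}$ near tuples of length $l$. Hence there are at most $T^2(\lambda/2)^{l-2}$ exits of length $l\ge2$. Summing gives both bounds, since $2^k\ge T$.

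(d) Group the terms of $\Psi_i$ by the nonempty set $B\subseteq[k]$ of slots whose index is $i$. Up to the order of the slots,

$$\Psi_i=\sum_B\Big(\bigotimes_{l\in B}g_i^l\Big)\otimes W_B .$$

Here $W_B$ is a function of $(q,z_{-i})$ that involves only blocks outside $B$. The summands are conditionally uncorrelated, and $\mathbb E\|\Psi_i\|^2=\sum_B\lambda^{-|B|}\mathbb E\|W_B\|^2$.

The conditional covariance of $g_i^l$ is diagonal, with entries at most $1/(\lambda^2h^2d)\le2/(\lambda d)$. Therefore

$$\mathbb E\|\Sigma_i\|\le\sum_B\Big(\frac2{\lambda d}\Big)^{|B|}\mathbb E\|W_B\|^2\le\frac2d\,\mathbb E\|\Psi_i\|^2.\qquad∎$$

### C.3. Dimension reduction

The tensor space is too large to embed in $\mathbb R^p$, so we compress it. Put $w=\prod_l2/(1+\|m^l\|^2)$.

**Lemma C.2.** *There is a fixed matrix $\Pi\in\mathbb R^{d'\times d^k}$ such that:*

*(a) $\|\Pi(x^1\otimes\cdots\otimes x^k)\|\le4\prod_l\|x^l\|$ for all $x^1,\dots,x^k$.*

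*(b) $\mathbb E[w\|\Pi X\|^2]\ge1/4$.*

*(c) We have*

$$\mathbb E\|\Pi\Psi_0\|^2\le C,\qquad\sum_{i\ge1}\mathbb E\|\Pi\Psi_i\|^2\le\frac{CT^2}{K^2},\qquad\sum_{i\ge1}\mathbb E\|\Pi\Sigma_i\Pi^\top\|\le\frac{CT^2}{K^2d}.$$

*Proof.* Give $\Pi$ independent $\mathcal N(0,1/d')$ entries.

(a) The unit sphere of $\mathbb R^d$ has a $1/(2k)$-net of size at most $(5k)^d$. A fixed unit tensor has an image of norm greater than $2$ with probability at most $e^{-d'/2}$. So, except with probability $(5k)^{-kd}$, all products of net points have images of norm at most $2$. On this event, replacing one factor at a time shows that the supremum $Q$ over all products of unit vectors satisfies $Q\le2+Q/2$.

(b) Let $N=\|m^1\|^2$, which has mean $1$ and variance at most $2/d$. The identity

$$\frac{2N}{1+N}=1+\frac{N-1}2-\frac{(N-1)^2}{2(N+1)}$$

gives $Z:=\mathbb E[w\|X\|^2]\ge(1-1/d)^k\ge1/2$. As a function of $\Pi$, the quantity $\mathbb E[w\|\Pi X\|^2]$ has mean $Z$. By Minkowski's inequality its standard deviation is at most $Z\sqrt{2/d'}$. Hence (b) fails with probability at most $8/d'$.

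(c) The matrix $\Pi$ preserves squared norms in expectation. For fixed $\Sigma\succeq0$, we have $\mathbb E_\Pi\|\Pi\Sigma^{1/2}\|\le\|\Sigma\|^{1/2}+(\operatorname{tr}\Sigma/d')^{1/2}$ (Halko et al., 2011, Proposition 10.1). By the Gaussian Poincaré inequality, the variance of this norm is at most $\|\Sigma\|/d'$. Thus

$$\mathbb E_\Pi\|\Pi\Sigma\Pi^\top\|\le3\|\Sigma\|+2\operatorname{tr}\Sigma/d'.$$

By Lemma C.1(c,d) and Markov's inequality, each of the three bounds fails with probability at most $1/10$ for $C$ large.

The failure probabilities sum to less than one. ∎

### C.4. The hard losses

Split the coordinates of $\theta$ into $x^1,\dots,x^k\in\mathbb R^d$, a block $y\in\mathbb R^{d'}$, and an unused remainder. Let $\phi(x)=2x/(1+\|x\|^2)$, and define

$$\Xi(\theta)=\big\langle\phi(y),\ \Pi\big(\phi(x^1)\otimes\cdots\otimes\phi(x^k)\big)\big\rangle,$$

$$L_z(\theta)=\frac{\bar\kappa}2\|\theta\|^2-\frac1{\sqrt{kd}}\sum_l\langle z^l,x^l\rangle-\beta s^3\,\Xi(\theta/s).$$

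Here $\bar\kappa=(1+\kappa)/2$, $s=h/(\bar\kappa\sqrt k)\le1$ and $\beta=c_0k^{-3/2}$.

**Lemma C.3.** *For a small enough constant $c_0$, every $L_z$ lies in $\mathcal L$, and the $y$-block $y_q$ of the population minimizer satisfies*

$$\mathbb E\langle y_q,\Pi X\rangle\ge\frac c{k^{5/2}K}.$$

*Proof.* We have $\|\phi\|\le1$. The first three directional derivatives of $\phi$ are bounded by absolute constants, since each can be computed within a plane. Along a unit direction with blocks $v^0,\dots,v^k$, Leibniz's rule and Lemma C.2(a) bound the $j$-th derivative of $\Xi$ by $4(C\sum_l\|v^l\|)^j$. By Cauchy–Schwarz and polarization,

$$\|\nabla^j\Xi\|\le Ck^{j/2}\qquad(j=1,2,3).$$

The last term of $L_z$ thus has second and third derivatives of norm at most $Cc_0$. Also $\nabla\Xi(0)=0$, so $\|\nabla L_z(0)\|=1$. Hence $L_z\in\mathcal L$ for small $c_0$.

Let $m$ be the point with blocks $x^l=m^l$ and all other coordinates zero. The minimizer $\theta_q$ satisfies

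$$\theta_q/s=m+(\beta s/\bar\kappa)\,\nabla\Xi(\theta_q/s),$$

so $\|\theta_q/s-m\|\le C\beta\sqrt k$. Since $\nabla_y\Xi(m)=2w\,\Pi X$, we obtain

$$y_q=\frac{\beta s^2}{\bar\kappa}\,(2w\,\Pi X+v),\qquad\|v\|\le C\beta k^{3/2}=Cc_0 .$$

Lemma C.2(a) gives $\mathbb E\|\Pi X\|^2\le16$. With Lemma C.2(b), this yields $\mathbb E\langle y_q,\Pi X\rangle\ge(\beta s^2/\bar\kappa)(1/2-4Cc_0)$. Finally, $\beta s^2\asymp k^{-5/2}/K$. ∎

### C.5. Proof of the lower bound in Theorem 5.1

Take a certified scheme with finite error $\alpha^2$, and run it on $D=(L_{z_1},\dots,L_{z_T})$. Let $Y$ be the $y$-block of $\mathcal A(D)$. Let $U_i$ and $V_i$ be the $y$-blocks of $\mathcal A(D)-\mu_i-\theta_q$ and $\mathcal A(D^{-i})-\theta_q$. Each of $Y-y_q$, $U_i$ and $V_i$ has second moment at most $\alpha^2$.

**Step 1: Expand the correlation.** The seed is independent of $(q,z)$, and $Y$ is a function of $z$ and the seed. So Lemma C.1(a) gives

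$$\mathbb E\langle y_q,\Pi X\rangle\le4\alpha+\mathbb E\langle Y,\Pi X\rangle=4\alpha+\sum_{i=0}^T\mathbb E\langle Y,\Pi\Psi_i\rangle .$$

By Lemmas C.1(b) and C.2(c), the term $i=0$ equals $\mathbb E\langle Y-y_q,\Pi\Psi_0\rangle\le C\alpha$.

**Step 2: Corrections cannot cancel the fingerprint.** Let $i\ge1$. Both $\mu_i$ and $\theta_q$ are determined by $q$, $z_{\le i+K}$ and the seed. The vector $V_i$ is determined by $q$, $z_{-i}$ and the seed. Lemma C.1(b) therefore gives

$$\mathbb E\langle Y,\Pi\Psi_i\rangle=\mathbb E\langle U_i,\Pi\Psi_i\rangle,\qquad\mathbb E\langle V_i,\Pi\Psi_i\rangle=0 .$$

Conditioning on $q$, $z_{-i}$ and the seed also gives

$$\mathbb E|\langle V_i,\Pi\Psi_i\rangle|\le\mathbb E\big[\|V_i\|\,\|\Pi\Sigma_i\Pi^\top\|^{1/2}\big]\le\alpha\big(\mathbb E\|\Pi\Sigma_i\Pi^\top\|\big)^{1/2}.$$

**Step 3: Apply the certificate.** Suppose real variables $Z\approx_{\varepsilon,\delta}Z'$ have densities $f,f'$ with respect to a common measure. Then

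$$|f-f'|\le(e^\varepsilon-1)f'+(f-e^\varepsilon f')_++(f'-e^\varepsilon f)_+ .$$

The last two terms each have mass at most $\delta$, and they are dominated by $f$ and $f'$ respectively. Cauchy–Schwarz and $e^\varepsilon-1\le2\varepsilon$ give

$$|\mathbb EZ-\mathbb EZ'|\le2\varepsilon\,\mathbb E|Z'|+\sqrt\delta\,\big(\sqrt{\mathbb EZ^2}+\sqrt{\mathbb EZ'^2}\big).$$

By (1), this applies conditionally on $(q,z)$ to $Z=\langle U_i,\Pi\Psi_i\rangle$ and $Z'=\langle V_i,\Pi\Psi_i\rangle$. Under this conditioning $\Pi\Psi_i$ is a fixed vector. Average over $(q,z)$ and use Step 2 and Cauchy–Schwarz:

$$\mathbb E\langle Y,\Pi\Psi_i\rangle\le2\varepsilon\alpha\big(\mathbb E\|\Pi\Sigma_i\Pi^\top\|\big)^{1/2}+2\sqrt\delta\,\alpha\big(\mathbb E\|\Pi\Psi_i\|^2\big)^{1/2}.$$

**Step 4: Conclusion.** Sum over $i$ using Cauchy–Schwarz and Lemma C.2(c), and compare with Lemma C.3:

$$\frac c{k^{5/2}K}\le C\alpha\Big(1+\frac{T^{3/2}}K\Big(\frac\varepsilon{\sqrt d}+\sqrt\delta\Big)\Big).$$

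Since $\delta\le T^{-3}$, it follows that

$$\alpha^2\ge\frac c{k^5}\min\Big\{\frac1{K^2},\frac d{\varepsilon^2T^3}\Big\}.$$

Finally, $d\ge cp/k^2$ and $k\le C\log T$. ∎

## D. Limitations and Future Work

First, our bounds match only up to logarithms, and we have not optimized their dependence on $\kappa$, $\rho$ or $\varepsilon$. Second, we treat one deletion, at a step $T$ known to the learner. Third, the tested release examines $T^{O(\log T)}$ subsets at the end of training, so that upper bound is information-theoretic. Its deletions remain cheap, and the public release needs only one pass. A polynomial-time test is open. Fourth, the lower bounds concern windows of a fixed length and corrections that do not read the model at request time. Fifth, the lower bounds extend to any larger class of losses, including non-convex ones, but the upper bounds need strong convexity. We report no experiments and make no empirical claim about language models.
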